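# SHARP STABILITY RADIUS AND MEMORY THRESHOLD FOR REPUTATION FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When rankings reward past bookings, a positive allocation is locally stable for the mean dynamics if the product $r$ of reinforcement and overlap exposure is below one. This known criterion does not say how large a disturbance is tolerated or whether the random booking process stays nearby. We determine the exact worst-case exponent for both questions. If every equilibrium share is at least $m$, the tolerated relative disturbance is $m^{\Gamma(r)+o(1)}$ and the required reputation memory is $m^{-1-\Gamma(r)+o(1)}$ bookings, where

$$\Gamma(r)=\frac12-\inf_{u>0}\frac{\operatorname{arsinh}\big(\sqrt{1/r-1}\,\cosh u\big)}{2u}.$$

The exponent vanishes for $r\le1/2$ and increases to $1/2$ as $r\uparrow1$. Above the memory threshold, every market keeps all creators near their shares for an exponentially long time. Below it, some markets lose the allocation in polynomial time. Under superlinear reinforcement, the same exponent gives the worst-case radius of the basin of attraction. Large markets therefore have a second threshold, at $r=1/2$, inside the linearly stable region.

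## 1 INTRODUCTION

A platform that ranks creators by commercial success feeds each booking back into later ones. Anonymous (2027) models this loop with a reinforcement exponent $\beta$ and heterogeneous brand needs. The main theorem of that paper (its Theorem 4) identifies a spectral exposure $\sigma_*$: a positive fixed point of the mean map is locally asymptotically stable if $\beta\sigma_*<1$ and unstable if $\beta\sigma_*>1$.

That theorem concerns an unspecified neighborhood and a deterministic map. The paper leaves escape under booking noise open, and its larger simulated markets reach monopoly despite satisfying the criterion. We ask: *How large a disturbance, and how short a memory, can an allocation with $\beta\sigma_*<1$ withstand?*

The difficulty is that the spectrum controls a share-weighted average of squared deviations, while access concerns each creator. A disturbance can shrink on average and still grow as it passes from large groups of creators to small ones. We find the exact exponent of this amplification. There are three results.

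- We extend the overlap criterion to every $\ell^q$ norm with $q\ge2$. This gives a stability radius for the nonlinear mean map and an exponential escape bound for the booking process, uniformly over markets (Sections 3.1–3.2).
- We construct markets that match both exponents for every admissible reinforcement and exposure (Section 3.3).
- We convert a spectral certificate into a finite-horizon guarantee on concentration and access (Section 4).

**Related work.** Linear stability criteria for reinforced choice from random subsets appear in van der Hofstad et al. (2016). Zhu et al. (2023) prove convergence in heterogeneous markets with sublinear feedback and decreasing steps. For discounted reinforcement, Pemantle & Skyrms (2004) obtain an exact escape rate in one dimension, and exponential lifetimes with a model-dependent constant in any fixed dimension. Our bounds are uniform in market size, and we show where such uniformity fails.

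Couzinié & Hirsch (2021) use a relative sup-norm contraction for graph-based urns with exponent below $1/2$. The endpoint $q=\infty$ below is a local form of that idea. Qin (2026) reaches all exponents below one for those urns, using the fact that each alternative lies in exactly two choice sets. Neither paper treats discounting or superlinear reinforcement.

Two ingredients come from other fields. Our constant $K$ is the one in the two-sided Stroock–Varopoulos inequality of Liskevich & Semenov (1996), and numerical ranges of symmetric Markov generators are studied by Liskevich & Perelmuter (1995) and Haase et al. (2016). We prove the complex inequality that we need. The mechanism in our examples is convective instability (Deissler, 1985); Muolo et al. (2019) describe shrinking basins under related transient growth on networks. The contribution here is the exact exponent and the matching nonlinear and stochastic bounds.

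## 2 MATCHING MODEL AND STABILITY MEASURES

### 2.1 Booking process and mean map

We use the model of Anonymous (2027) with reputations normalized to sum to one. There are $N\ge2$ creators. A random need $\theta$ carries weights $w_i(\theta)\ge0$, not all zero. For $\beta>0$ and $\nu$ in the open simplex, put

$$p_i(\theta;\nu)=\frac{w_i(\theta)\nu_i^\beta}{\sum_jw_j(\theta)\nu_j^\beta},\qquad e(\nu)=\mathbb E\,p(\theta;\nu).$$

Let $\rho\in(0,1)$ and $\zeta=1-\rho$. The booking process and its mean map are

$$\nu^{t+1}=\rho\nu^t+\zeta Y^t,\qquad \mathcal T(\nu)=\rho\nu+\zeta e(\nu).$$

Given the past, $Y^t$ is the $i$th coordinate vector with probability $e_i(\nu^t)$. We call $1/\zeta$ the *memory*.

### 2.2 Overlap, relative deviation, and the exponent

Fix a positive fixed point $s=e(s)$, and write $p=p(\theta;s)$, $S=\operatorname{diag}(s)$ and $P=\mathbb E[pp^\top]$. The exposure is

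$$\sigma_*=1-\lambda_{\min}(S^{-1/2}PS^{-1/2}).$$

The market is *balanced* if $s_i=1/N$ for all $i$. We measure deviations by $x_i=\nu_i/s_i-1$, with

$$\langle x,y\rangle=\sum_is_ix_i\overline{y_i},\qquad \|x\|_q^q=\sum_is_i|x_i|^q,\qquad \|x\|_\infty=\max_i|x_i|.$$

The operator $L=I-S^{-1}P$ is self-adjoint and positive semidefinite for this inner product, with norm $\sigma_*$. The linearized mean map is $J=\rho I+\zeta\beta L$.

**Definition 1 (Market class and exit time).** For $\sigma\in(0,1]$, the class $\mathcal M(\beta,\sigma,m)$ consists of markets with a specified fixed point satisfying $\sigma_*\le\sigma$ and $\min_is_i\ge m$. The exit time of the booking process is $\tau_\delta=\inf\{t:\|x^t\|_\infty>\delta\}$.

**Definition 2 (Amplification constants).** For $b\in[0,1/2]$, let

$$\kappa(\lambda,b)=\frac{(1+\lambda^{2b})(1+\lambda^{2-2b})}{(1+\lambda)^2},\qquad K(b)=\sup_{\lambda\ge1}\kappa(\lambda,b).$$

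For $r\in(0,1)$, let $\Gamma(r)=\min\{b\in[0,1/2]:rK(b)\le1\}$.

The function $K$ decreases continuously and strictly from $K(0)=2$ to $K(1/2)=1$, and $\Gamma$ has the closed form in the abstract (Appendix A.1).

| $r$ | $\le0.5$ | $0.6$ | $0.75$ | $0.9$ | $0.99$ |
|---|---|---|---|---|---|
| $\Gamma(r)$, rounded | $0$ | $0.04$ | $0.13$ | $0.26$ | $0.42$ |

## 3 UNIFORM STABILITY AND ITS SHARP EXPONENT

### 3.1 The overlap criterion in stronger norms

**Proposition 3 (Linear decay in $\ell^q$).** *Let $b\in[0,1/2]$, $q=1/b\in[2,\infty]$ and $\eta\in(0,1)$. If $\beta\sigma_*K(b)\le1-\eta$, then*

$$\|J^t\|_{q\to q}\le\frac2\eta\,(1-\zeta\eta/2)^t\qquad(t\ge0).$$

A two-point inequality bounds the $\ell^q$ numerical radius of $L$ by $K(b)\sigma_*$ (Appendices A.2–A.3). At $q=2$ this is the original criterion. At $q=\infty$ it requires $\beta\sigma_*<1/2$.

### 3.2 Nonlinear stability and escape

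**Theorem 4 (Uniform overlap stability).** *Let $b\in[0,1/2]$ and $\eta\in(0,1)$. Suppose $\beta\sigma_*K(b)\le1-\eta$ and $\min_is_i\ge m$. There is $c>0$, depending only on $\beta$ and $\eta$, such that the following hold for every $\delta\in(0,1/2]$ and every start with $\|x^0\|_{1/b}\le c\delta m^b$.*

*(a) For every $\rho\in(0,1)$, the mean orbit satisfies $\|x^t\|_\infty\le\delta(1-\zeta\eta/4)^t$ for all $t\ge0$.*

*(b) If $\zeta\le c\delta^2m^{1+b}/\log(5/m)$, the booking process satisfies*

$$\Pr(\tau_\delta\le T)\le T\exp(-c\delta^2m/\zeta)\qquad(T\ge1).$$

The condition on the start holds whenever $\|x^0\|_\infty\le c\delta m^b$. If $\beta\sigma_*\le r<1$, every $b\in(\Gamma(r),1/2]$ is allowed for a suitable $\eta$.

*Proof sketch.* The nonlinear remainder has $\ell^q$ norm $O(\|x\|_\infty\|x\|_q)$, and $\|x\|_\infty\le m^{-b}\|x\|_q$. Proposition 3 then gives (a). For (b), we subtract the linear response to the noise. Its square acts as a forcing term, which we control by concentration over small sets of creators. Appendix B has the details. □

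The order $m/\zeta$ in the escape bound cannot be improved in any market whose smallest share is $m$.

**Proposition 5 (Lifetime ceiling).** *If $\min_is_i=m$ and $\delta\le1/2$, then from every start $\mathbb E\tau_\delta\le(3/\zeta)\exp(6\cdot9^\beta m/\zeta)$.*

### 3.3 Matching counterexamples

**Theorem 6 (Sharpness).** *Let $\beta>0$ and $\sigma\in(0,1]$ satisfy $1/2<r=\beta\sigma<1$. There is $\delta_0=\delta_0(\beta,\sigma)>0$ such that the following hold for each $b\in(0,\Gamma(r))$ and all sufficiently small $m$.*

*(a) For every $\rho$, some balanced market in $\mathcal M(\beta,\sigma,m)$ with $N=\lfloor1/m\rfloor$ has a mean orbit with $\|x^0\|_\infty\le m^b$ and $\sup_t\|x^t\|_\infty>\delta_0$.*

*(b) For every $\zeta\in[m^{1+b},m]$, some market in $\mathcal M(\beta,\sigma,m)$ with $N\asymp1/m$ has $\mathbb E\tau_{\delta_0}\le\zeta^{-2}$ when started exactly at $s$.*

*(c) Suppose $\beta>1$, fix $\rho$, and allow the required smallness of $m$ to depend on $\rho$. Some market in $\mathcal M(\beta,\sigma,m)$ has a mean orbit with $\|x^0\|_\infty\le m^b$ along which a creator's share tends to zero.*

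*All these markets can be chosen with finitely many needs and strictly positive weights.*

*Proof sketch.* Arrange creators in levels whose total shares grow by a factor $\lambda^2$, and let only adjacent levels compete. A disturbance with alternating signs grows by a factor $\lambda^{2\Gamma(r)}$ per level as it travels toward the small end. For (b), split the largest level into many small creators. Their fluctuations enter a concave choice probability and create a bias of order $\zeta/m$, which the ladder amplifies. For (c), attach chains that turn the resulting excursion into permanent exclusion. Appendix C gives the full nonlinear proofs. □

**Corollary 7 (Exact exponents).** *Fix $\beta>0$ and $\sigma\in(0,1]$ with $r=\beta\sigma<1$, and fix a sufficiently small $\delta>0$. In each statement below, the property is required of every market in $\mathcal M(\beta,\sigma,m)$, and $m\downarrow0$.*

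*(a) For fixed $\rho$, the supremum of radii $R$ such that $\|x^0\|_\infty\le R$ keeps the mean orbit in $\{\|x\|_\infty\le\delta\}$ is $m^{\Gamma(r)+o(1)}$.*

*(b) For fixed $\rho$ and $\beta>1$, the supremum of radii $R\le1$ such that $\|x^0\|_\infty\le R$ forces the mean orbit to converge to $s$ is $m^{\Gamma(r)+o(1)}$.*

*(c) The supremum of $\bar\zeta$ such that the process started at $s$ has $\mathbb E\tau_\delta>\zeta^{-2}$ for all $\zeta\le\bar\zeta$ is $m^{1+\Gamma(r)+o(1)}$.*

*Proof.* Theorem 4 with $b\downarrow\Gamma(r)$ gives the lower bounds. For (c), it yields $\mathbb E\tau_\delta\ge\frac14\exp(c\delta^2m/\zeta)$ when $\zeta\le m^{1+b'}$, $b'>b$ and $m$ is small. In that range $m/\zeta\ge\zeta^{-b'/(1+b')}$, so the bound exceeds $\zeta^{-2}$.

For $r>1/2$, Theorem 6 gives the upper bounds. For $r\le1/2$ they are trivial in (a) and (b). In (c), apply Proposition 5 with $\zeta=m$ to a balanced market of $\lfloor1/m\rfloor$ creators with disjoint demand. □

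## 4 CERTIFICATION AND POLICY DESIGN

Anonymous (2027, Theorem 13) estimates an upper confidence bound on $\sigma_*$ from sampled needs. Theorem 4 turns any such bound into a statement about realized bookings.

**Corollary 8 (Event-level certificate).** *Fix a policy with $\min_is_i\ge m$, and fix $b,\eta,\delta$. Suppose its start and memory satisfy the conditions of Theorem 4. Let $U$ be computed from independent calibration data, with $\Pr(\sigma_*\le U)\ge1-\delta_c$, and accept the policy if $\beta UK(b)\le1-\eta$. Then*

$$\Pr(\text{accepted and }\tau_\delta\le T)\le\delta_c+T\exp(-c\delta^2m/\zeta).$$

*Before $\tau_\delta$, we have $\sum_i\nu_i^2\le(1+\delta)^2\sum_is_i^2$, and every creator is booked in every window of $\lceil2/\zeta\rceil$ events.*

*Proof.* If $\beta\sigma_*K(b)>1-\eta$, acceptance has probability at most $\delta_c$. Otherwise Theorem 4(b) applies. Before exit, $\nu_i\le(1+\delta)s_i$. A window without a booking multiplies a creator's reputation by at most $\exp(-2)<1/3$, which forces exit. □

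A cap $\beta U\le r<1/2$ thus gives polynomially long horizons with memory of order $m^{-1}\log(1/m)$. With the cap at $0.9$, the worst case needs memory about $m^{-1.26}$.

Uniform exploration at rate $\gamma$ is also covered. It scales demand by $1-\gamma$ and gives each creator a need of mass $\gamma/N$ that considers no one else. The exposure of this enlarged market is the quantity $\sigma_\gamma$ of Anonymous (2027, Proposition 14).

## 5 CONCLUSION

The overlap margin and the smallest share determine the worst-case exponents of the stability radius and the required memory. For $\beta\sigma_*<1/2$, the radius is independent of market size. Between $1/2$ and $1$, the radius shrinks and the memory requirement grows by the same explicit power.

These are worst-case statements, and a particular market may tolerate more. The examples for Theorem 6(b)–(c) have unequal shares. We do not determine the subpolynomial factors in Corollary 7 or treat the critical case $\beta\sigma_*=1$.

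## A THE OVERLAP OPERATOR IN STRONGER NORMS

### A.1 The constants $K$ and $\Gamma$

With $\lambda=\exp(d)$ and $\vartheta=1-2b$,

$$\kappa(\lambda,b)=\frac{\cosh d+\cosh\vartheta d}{\cosh d+1}=1+\frac{\sinh^2(\vartheta d/2)}{\cosh^2(d/2)}.\tag{A.1}$$

For $d>0$ this is convex and strictly decreasing in $b\in[0,1/2]$. Hence $K$ is finite, convex and lower semicontinuous on a closed interval, so it is continuous. We have $K(0)=2$, $K(1/2)=1$, and $K(b)>1$ for $b<1/2$. Convexity then makes $K$ strictly decreasing, and $\Gamma$ is continuous.

By (A.1), $rK(b)\le1$ holds exactly when $\sinh(\vartheta u)\le\sqrt{1/r-1}\cosh u$ for all $u>0$. Solving for $b$ gives the closed form.

If $1/2<r<1$, then $0<\Gamma(r)<1/2$ and $rK(\Gamma(r))=1$. The supremum defining $K(\Gamma(r))$ is attained at some $\lambda>1$, since (A.1) tends to one as $d\to0$ and as $d\to\infty$.

### A.2 A two-point inequality

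Write $z^{[k]}=z|z|^{k-1}$, with $0^{[k]}=0$.

**Lemma 9.** *For $2\le q<\infty$ and $z,w\in\mathbb C$,*

$$|z-w|\,\big|z^{[q-1]}-w^{[q-1]}\big|\le K(1/q)\,\big|z^{[q/2]}-w^{[q/2]}\big|^2.$$

*Proof.* If $q=2$, $zw=0$ or $|z|=|w|$, equality holds with constant one. Otherwise use symmetry and homogeneity to arrange $|z|=\exp(d/q)$ and $|w|=\exp(-d/q)$ with $d>0$. Let $t=\operatorname{Re}(z\bar w)\in[-1,1]$. Then $|z^{[k]}-w^{[k]}|^2=2(\cosh(2kd/q)-t)$.

Put $\vartheta=1-2/q$, $a=\cosh d$ and $g=\cosh\vartheta d$. The square of the ratio to be bounded is

$$Q(d,t)=\frac{(\cosh((1-\vartheta)d)-t)(\cosh((1+\vartheta)d)-t)}{(a-t)^2}=1+\frac{(g-1)(g+1-2at)}{(a-t)^2}.$$

By (A.1), $Q(d,-1)=(a+g)^2/(a+1)^2\le K(1/q)^2$. On $t<a$, the function $Q(d,\cdot)$ increases up to $t_*(d)=(g+1-a^2)/a$ and then decreases. This settles the case $t_*(d)\le-1$.

Suppose $t_*(d)>-1$. Substitution gives

$$Q(d,t_*(d))=\left(1-\frac{\tanh^2(\vartheta d/2)}{\tanh^2d}\right)^{-1}.$$

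This increases in $d$, because the logarithmic derivative of $\tanh(\vartheta d/2)/\tanh d$ is

$$\frac1d\left(\frac{\vartheta d}{\sinh\vartheta d}-\frac{2d}{\sinh2d}\right)>0.$$

Since $t_*(d)\to-\infty$ as $d\to\infty$, some $d_1>d$ has $t_*(d_1)=-1$. Therefore $Q(d,t)\le Q(d,t_*(d))\le Q(d_1,-1)\le K(1/q)^2$. □

### A.3 Linear decay (Proposition 3)

The matrix $P$ is symmetric and entrywise nonnegative, with $P\mathbf1=s$. Thus

$$\langle Lx,y\rangle=\frac12\sum_{i,j}P_{ij}(x_i-x_j)\overline{(y_i-y_j)}.\tag{A.2}$$

For $q<\infty$ and $x\in\mathbb C^N$, Lemma 9 gives

$$|\langle Lx,x^{[q-1]}\rangle|\le K(b)\langle Lx^{[q/2]},x^{[q/2]}\rangle\le K(b)\sigma_*\|x\|_q^q.$$

Pair $(z-\beta L)x$ with $x^{[q-1]}$ and apply Hölder's inequality to obtain

$$\|(z-\beta L)x\|_q\ge(|z|-1+\eta)\|x\|_q\qquad(z\in\mathbb C).$$

This also holds for $q=\infty$, because row $i$ of $L$ has absolute sum $2L_{ii}\le2\sigma_*$.

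The spectrum of $\beta L$ therefore lies in $|z|\le1-\eta$, and its resolvent has norm at most $2/\eta$ on $|z|=1-\eta/2$. Cauchy's formula on this circle gives $\|(\beta L)^j\|_{q\to q}\le(2/\eta)(1-\eta/2)^j$. The binomial expansion of $J^t=(\rho I+\zeta\beta L)^t$ completes the proof. □

## B NONLINEAR STABILITY AND ESCAPE BOUNDS

### B.1 The mean map (Theorem 4(a))

Write $f=\mathbf1+x$ and take powers coordinatewise. Then

$$p_i(\theta;\nu)=\frac{p_if_i^\beta}{p\cdot f^\beta}.\tag{B.1}$$

Suppose $\|x\|_\infty\le1/2$. The denominator lies in $[2^{-\beta},(3/2)^\beta]$, so

$$3^{-\beta}s_i\le e_i(\nu)\le3^\beta s_i.\tag{B.2}$$

Taylor expansion and $(p\cdot|x|)^2\le p\cdot x^2$ give

$$\frac{f_i^\beta}{p\cdot f^\beta}=1+\beta(x_i-p\cdot x)+O_\beta(x_i^2+p\cdot x^2).$$

Multiply by $p_i/s_i$ and take expectations. The stochastic matrix $S^{-1}P$ has stationary law $s$, so it contracts each $\|\cdot\|_q$. Hence, for some $C_\beta\ge1$,

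$$S^{-1}e(\nu)-\mathbf1=\beta Lx+R(x),\qquad\|R(x)\|_q\le C_\beta\|x^2\|_q\le C_\beta\|x\|_\infty\|x\|_q.\tag{B.3}$$

Let $q=1/b$ and define the norm $\|x\|_*=\sup_{t\ge0}(1-\zeta\eta/2)^{-t}\|J^tx\|_q$. By Proposition 3,

$$m^b\|x\|_\infty\le\|x\|_q\le\|x\|_*\le\frac2\eta\|x\|_q,\qquad\|Jx\|_*\le(1-\zeta\eta/2)\|x\|_*.\tag{B.4}$$

Set $\alpha=\delta\eta^2/(24C_\beta)$, and take $c$ small enough that $\|x^0\|_*\le\alpha m^b$. The mean orbit obeys $x^{t+1}=Jx^t+\zeta R(x^t)$. If $\|x^t\|_*\le\alpha m^b$, then $\|x^t\|_\infty\le\alpha$ and

$$\|x^{t+1}\|_*\le\left(1-\frac{\zeta\eta}2+\frac{2\zeta C_\beta\alpha}\eta\right)\|x^t\|_*\le(1-\zeta\eta/4)\|x^t\|_*.$$

Induction and (B.4) prove the claim. □

### B.2 The booking process (Theorem 4(b))

Write $\tau=\tau_\delta$. Define the linear response to the stopped noise by

$$\xi^0=0,\qquad\xi^{t+1}=J\xi^t+\zeta\,1_{\{t<\tau\}}S^{-1}(Y^t-e(\nu^t)).$$

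**One direction.** We use the inequality of Freedman (1975). If a martingale starts at zero, has increments at most $a$, and has total conditional variance at most $V$, then it exceeds $z>0$ with probability at most $\exp[-z^2/(2V+2az/3)]$.

Fix $t$ and a real $v$ with $\|v\|_2=1$. Since $J$ is self-adjoint,

$$\langle v,\xi^t\rangle=\zeta\sum_{j<t}1_{\{j<\tau\}}\,(J^{t-1-j}v)\cdot(Y^j-e(\nu^j)).$$

Because $K\ge1$, we have $\|J\|_{2\to2}\le1-\zeta\eta$. The increments are bounded by $2\zeta/\sqrt m$. By (B.2), their conditional variances sum to at most $3^\beta\zeta/\eta$. Therefore

$$\Pr\big(\langle v,\xi^t\rangle>\alpha\sqrt m/2\big)\le\exp(-u),\qquad u=\frac{\eta\alpha^2m}{16\cdot3^\beta\zeta}.$$

**Small sets of creators.** Let $k=\lfloor u/(2\log(5/m))\rfloor$. For small enough $c$, the memory condition gives $k\ge m^{-b}\ge1$.

For each set of $\min(k,N)$ coordinates, take a $1/2$-net of the $\|\cdot\|_2$ unit sphere supported there. By the volume bound it has at most $5^k$ points. The norm of a vector supported there is at most twice its largest inner product with the net. Since $N\le1/m$, these nets contain at most $(5/m)^k\le\exp(u/2)$ points in total.

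Thus, outside an event of probability $T\exp(-u/2)$,

$$\sum_{i\in I}s_i(\xi_i^t)^2\le\alpha^2m\qquad\text{for all }t\le T\text{ and }|I|\le k.$$

We work on this good event. Singletons give $\|\xi^t\|_\infty\le\alpha$. Now let $I$ index the $\min(k,N)$ largest values of $|\xi_i^t|$. Outside $I$ we have $(\xi_i^t)^2\le\alpha^2/k$. On $I$, for $q<\infty$, we have $\sum_{I}s_i|\xi_i^t|^{2q}\le\alpha^{2q}m$. Consequently

$$\|(\xi^t)^2\|_q\le\alpha^2(m^b+1/k)\le2\alpha^2m^b,\tag{B.5}$$

and this also holds for $q=\infty$.

**The remainder.** Put $z^t=x^t-\xi^t$. We show by induction that $t<\tau$ and $\|z^t\|_*\le\alpha m^b$ for every $t\le T$. Both hold at $t=0$.

If they hold at $t<T$, then $z^{t+1}=Jz^t+\zeta R(x^t)$. By (B.3)–(B.5),

$$\|R(x^t)\|_q\le2C_\beta\big(\|z^t\|_\infty\|z^t\|_q+\|(\xi^t)^2\|_q\big)\le6C_\beta\alpha^2m^b.$$

It follows that

$$\|z^{t+1}\|_*\le\alpha m^b\left(1-\frac{\zeta\eta}2+\frac{12\zeta C_\beta\alpha}\eta\right)\le\alpha m^b.$$

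Then $\|x^{t+1}\|_\infty\le2\alpha\le\delta$, which closes the induction. Finally, $u/2\ge c\delta^2m/\zeta$ for small enough $c$. □

### B.3 The lifetime ceiling (Proposition 5)

Choose $i$ with $s_i=m\le1/2$. Before exit, (B.2) gives $e_i\le3^\beta m$ and $1-e_i\ge3^{-\beta}/2$. Hence

$$1-e_i\ge\exp\big(-e_i/(1-e_i)\big)\ge\exp(-2\cdot9^\beta m).$$

A run of $H=\lceil2/\zeta\rceil\le3/\zeta$ events without booking $i$ multiplies $\nu_i$ by less than $1/3$ and forces exit. Each block of $H$ events therefore contains an exit with conditional probability at least $\exp(-2\cdot9^\beta mH)$. Comparison with a geometric variable gives the bound. □

## C MARKETS THAT ATTAIN THE EXPONENT

This appendix proves Theorem 6. Positive constants $c,C$ may change between lines and may depend on $\beta,\sigma,b$. They do not depend on $m$, and they depend on $\zeta$ only in Appendix C.6.

### C.1 The ladder

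Any distribution of probability vectors $p$ with positive mean $s$ defines a market with fixed point $s$, through $w_i=p_i/s_i^\beta$. We specify needs by these baseline probabilities. A need is *loyal* if it chooses one creator with probability one.

Write $\Gamma=\Gamma(r)$, and choose $\lambda>1$ with $r\kappa(\lambda,\Gamma)=1$. Set $b_0=\Gamma/2$. Choose $b_1\in(b,\Gamma)$ and $\epsilon\in(0,1)$ with $(1-\epsilon)b_1>b$. Define

$$G_j=\lambda^{2b_j}\in(1,\lambda),\qquad n=\left\lfloor\frac{(1-\epsilon)\log(1/m)}{2\log\lambda}\right\rfloor,\qquad a_k=a_0\lambda^{2k}\quad(0\le k\le n),$$

where $\sum_ka_k=1/2$. As $m\downarrow0$,

$$a_n\asymp1,\qquad a_0\asymp m^{1-\epsilon},\qquad G_1^nm^b\to\infty,\qquad G_0^n\le m^{-1/4}.\tag{C.1}$$

Level $k$ has share $a_k$. For each $k<n$, a need of mass $\sigma\lambda a_k$ chooses level $k$ with probability $1/(1+\lambda)$ and level $k+1$ otherwise. These needs supply $\sigma a_k$ to each interior level and less to the two end levels. Loyal needs supply the rest. We use three versions.

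- **Plain.** Each level is one creator.
- **Crowded.** Start from the plain version. Split level $n$ into $N_0=\lfloor a_n/m\rfloor$ creators of equal share $m_0\in[m,2m]$. Split the need joining levels $n-1$ and $n$ into $N_0$ equal needs, each involving just one of these creators.
- **Balanced.** Let $N=\lfloor1/m\rfloor$. Round each level's share up to a multiple of $1/N$ by adding loyal demand. Split each level into creators of share $1/N$, with equal individual loyal demand. The other needs choose uniformly within a level at baseline.

The remaining mass goes to creators with only loyal demand: one creator in the first two versions, and creators of share $1/N$ in the third. Every creator has loyal demand at least $(1-\sigma)s_i$. Thus $P\succeq(1-\sigma)S$, and all three markets lie in $\mathcal M(\beta,\sigma,m)$ for small $m$.

### C.2 Level dynamics and drift inequalities

We work in the box $\|x\|_\infty\le\delta_0\le1/2$. In the balanced version we consider only mean orbits that are constant within levels. Let $\bar x_k$ be the average deviation at level $k$, and set $y_k=(-1)^{n-k+1}\bar x_k$. Let $W$ be the empirical variance of the $x_i$ in level $n$. It is zero except in the crowded version.

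At relative reputations $f$ and $g$, a need joining two levels chooses the upper one with probability

$$\phi(f,g)=\frac{\lambda g^\beta}{f^\beta+\lambda g^\beta}.$$

Since $\phi(f,f)=\lambda/(1+\lambda)$, the mean value theorem gives

$$\phi(1+\bar x_k,1+\bar x_{k+1})-\frac\lambda{1+\lambda}=\frac{\beta\lambda}{(1+\lambda)^2}\,h_k\,(\bar x_{k+1}-\bar x_k),$$

with $h_k>0$ and $|h_k-1|\le C(|y_k|+|y_{k+1}|)$. Also

$$\partial_g^2\phi=\beta\phi(1-\phi)g^{-2}\,[\beta(1-2\phi)-1].$$

Take $\delta_0$ small, depending only on $\beta$ and $\sigma$, so that $\phi\ge1/2$ and $rh_k\le(1+r)/2$ in the box. Then $\partial_g^2\phi\le-c$. The average of $\phi$ over the crowd is therefore below its value at the crowd's mean by at least $cW$. This moves demand from level $n$ to level $n-1$, which raises both $y_n$ and $y_{n-1}$.

In the plain and crowded versions, the conditional mean of the next state is consequently

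$$\mathbb Ey'=\rho y+\zeta(A_hy+F),\qquad F\ge0,\quad F_n\ge cW,\tag{C.2}$$

where

$$(A_hy)_k=\frac r{(1+\lambda)^2}\Big[\lambda^2h_k(y_k+y_{k+1})+h_{k-1}(y_k+y_{k-1})\Big].$$

The first term in the bracket is omitted at $k=n$, and the second at $k=0$. In the balanced version, $F=0$ and rounding multiplies each row of $A_h$ by $1-O(m^\epsilon)$.

The matrix $A_h$ is entrywise nonnegative and self-adjoint for $\langle y,v\rangle_a=\sum_ka_ky_kv_k$. Using $(y_k+y_{k+1})^2\le(1+\lambda)(y_k^2/\lambda+y_{k+1}^2)$, we get

$$0\le\langle A_hy,y\rangle_a=\frac{r\lambda^2}{(1+\lambda)^2}\sum_{k<n}a_kh_k(y_k+y_{k+1})^2\le\frac{1+r}2\|y\|_a^2.\tag{C.3}$$

For a function $Z$ of the state, write $\mathcal DZ=\zeta^{-1}(\mathbb EZ'-Z)$. For mean orbits, $Z'$ is its value after one step of $\mathcal T$. Let $y^-$ be the negative part of $y$, and put $D=\|y^-\|_a^2/a_0$. Since $G_j<\lambda$, Cauchy–Schwarz gives

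$$\sum_kG_j^ky_k^-\le C\sqrt D.\tag{C.4}$$

**Lemma 10 (Growing linear functionals).** *For $j=0,1$ there are constants $c_j,C_j>0$, depending only on $\beta,\sigma,b_j$, and a functional $\Psi_j=\sum_k\psi_ky_k$ with $c_jG_j^k\le\psi_k\le G_j^k$, such that in the box, for small $m$,*

$$\mathcal D\Psi_j\ge\sum_kG_j^k|y_k|\,(c_j-C_j|y_k|)-C_j(1+\sqrt D)+c_jG_j^nW.\tag{C.5}$$

*Proof.* Write $G=G_j$ and $\Lambda=r\kappa(\lambda,b_j)>1$. For $\varsigma\in(0,1)$, set

$$\psi_k=G^k\big(1-\varsigma(G/\lambda)^{2(n-k)}\big),\qquad v_k=\psi_k/a_k.$$

Let $A_1$ denote $A_h$ with all $h_k=1$. The vector $v$ is a linear combination of $(G/\lambda^2)^k$ and $G^{-k}$. Substituting either sequence shows that $(A_1v)_k=\Lambda v_k$ for $0<k<n$.

The ratio $v_{n-1}/v_n$ does not depend on $n$ and tends to infinity as $\varsigma\uparrow1$. Fix $\varsigma$ so that $(A_1v)_n\ge\Lambda v_n$. Since $(A_1v)_0\ge0$, the numbers $g_k=a_k(A_1v-v)_k$ satisfy

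$$g_k\ge(\Lambda-1)\psi_k-\Lambda1_{\{k=0\}},\qquad|g_k|\le CG^k.$$

By (C.2) and self-adjointness,

$$\mathcal D\Psi_j=\sum_kg_ky_k+\langle v,(A_h-A_1)y\rangle_a+\sum_k\psi_kF_k.$$

Write $y=|y|-2y^-$ and use (C.4). The first term is then at least $c\sum_kG^k|y_k|-C(1+\sqrt D)$. The second has absolute value at most $C\sum_kG^ky_k^2$, by the bound on $|h_k-1|$. The third is at least $cG^nW$. Rounding in the balanced version adds $O(m^\epsilon)\sum_kG^k|y_k|$, which is absorbed for small $m$. □

Shrink $\delta_0$ once more so that $C_0\delta_0\le c_0/2$. Since $b_0=\Gamma/2$, it still depends only on $\beta$ and $\sigma$.

We now treat two settings together.

1. *Mean orbits with $y^0\ge0$ in the plain or balanced version.* By (C.2), $y$ stays nonnegative, so $D=0$ throughout.
2. *The booking process in the crowded version, with $\zeta\le m$.*

In the second setting, (C.2) gives $(\mathbb Ey')^-\le\rho y^-+\zeta A_hy^-$ coordinatewise, and (B.2) gives $\operatorname{Var}(y_k')\le3^\beta\zeta^2/a_k$. The function $z\mapsto(z^-)^2$ has a 2-Lipschitz derivative, so $\mathbb E((y_k')^-)^2\le((\mathbb Ey_k')^-)^2+\operatorname{Var}(y_k')$. With (C.3), this yields

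$$\mathcal DD\le-cD+Cn\zeta/a_0,\qquad n\zeta/a_0=o(\zeta/m).\tag{C.6}$$

Put $X=\Psi_0-D$. In either setting,

$$\mathcal DX\ge\frac{c_0}2\sum_kG_0^k|y_k|-C(1+\sqrt D)+cD\ge\frac{c_0}2X-C.$$

Hence there is a constant $\bar X>0$ such that

$$\mathcal DX\ge1\quad\text{whenever }X\ge\bar X.\tag{C.7}$$

Let $\mathcal G=\{X<\bar X,\ D\le1\}$. On this set, (C.4) gives $\sum_kG_0^k|y_k|\le C$. Thus $C_1|y_k|\le c_1/2$ for all $k$ beyond a constant, and (C.5) implies

$$\mathcal D\Psi_1\ge\frac{c_1}2\sum_kG_1^k|y_k|-C+c_1G_1^nW\qquad\text{on }\mathcal G.\tag{C.8}$$

### C.3 Escape of a mean orbit (Theorem 6(a))

Use the balanced or plain version. Start with $x_i=m^b$ on level $n-1$, and lower level $n$ uniformly to keep total mass one. Leave all other coordinates at zero. Then $\|x^0\|_\infty\le m^b$, $y^0\ge0$, and initially $\Psi_1\ge cG_1^nm^b$.

Suppose the orbit stays in the box forever. Then $X$ and $\Psi_1$ are bounded along it. If $X$ ever reached $\bar X$, (C.7) would make it increase by at least $\zeta$ at every later step. So the orbit stays in $\mathcal G$, where (C.8) gives $\mathcal D\Psi_1\ge(c_1/2)\Psi_1-C$. By (C.1), the initial value of $\Psi_1$ exceeds $4C/c_1$ for small $m$. Hence $\Psi_1\to\infty$, a contradiction. □

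### C.4 Escape caused by booking noise (Theorem 6(b))

Use the crowded version with $m^{1+b}\le\zeta\le m$. For $i$ in the crowd,

$$\mathbb Ex_i'=\rho x_i+\zeta(e_i/m_0-1),$$

and $e_i$ is the same increasing function of $x_i$ for all such $i$. The empirical variance of these conditional means is therefore at least $\rho^2W$. With sums over the crowd and $\bar e=\sum_ie_i$, the noise adds

$$\frac{\zeta^2}{m_0^2}\left[\frac1{N_0}\sum_ie_i(1-e_i)-\frac{\bar e(1-\bar e)}{N_0^2}\right]\ge\frac{\zeta^2\bar e}{2m_0^2N_0}\ge\frac{c\zeta^2}m$$

to $\mathbb EW'$. Here we used (B.2), $e_i\le1/4$ and $N_0\ge4$. Thus

$$\mathcal DW\ge-2W+c\zeta/m.\tag{C.9}$$

Directly from (C.2), $\mathcal D\Psi_1\ge-CG_1^n+c_1G_1^nW$ throughout the box. Combining this with (C.8),

$$G_1^{-n}\mathcal D\Psi_1\ge c_1W-CG_1^{-n}-C\,1_{\mathcal G^c}.\tag{C.10}$$

Let $V=(X-\bar X)^+$. Its drift is nonnegative when $X<\bar X$. It is at least one otherwise, by (C.7) and Jensen's inequality. By (C.6), a large enough constant $C'$ gives

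$$\mathcal D(V-C'D)\ge1_{\mathcal G^c}-Cn\zeta/a_0.\tag{C.11}$$

For a large enough constant $C''$, define

$$Z=G_1^{-n}\Psi_1+\frac{c_1}2W+C''(V-C'D).$$

Inequalities (C.9)–(C.11) show that, throughout the box and for small $m$,

$$\mathcal DZ\ge c\zeta/m-CG_1^{-n}-Cn\zeta/a_0\ge c'\zeta/m,\tag{C.12}$$

with a constant $c'>0$. The last step uses $\zeta/m\ge m^b$, (C.1) and (C.6).

At $s$ we have $Z=0$. Since $\zeta\le m$, the process satisfies $\|x^t\|_\infty\le2$ up to and including time $\tau_{\delta_0}$. On that set, $Z\le CG_0^n\le Cm^{-1/4}$. Optional stopping gives

$$\frac{c'\zeta^2}m\,\mathbb E\min(\tau_{\delta_0},t)\le Cm^{-1/4}.$$

Letting $t\to\infty$, we obtain $\mathbb E\tau_{\delta_0}\le Cm^{3/4}\zeta^{-2}\le\zeta^{-2}$ for small $m$. □

### C.5 Strictly positive weights

Fix $m$ and $\zeta$. First replace a small fraction of all demand by loyal needs distributed according to $s$. This preserves $s$ and makes $\sigma_*<\sigma$. Next replace each baseline vector $p$ by

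$$p^\xi=(1-\xi)p+\xi s.\tag{C.13}$$

For small $\xi>0$ this preserves $s$, keeps $\sigma_*<\sigma$, and makes every weight positive.

Both changes to $e(\cdot)$ can be made uniformly small on compact subsets of the open simplex. The exit in Appendix C.3 is a strict inequality at a finite time, so it persists. The drift of the fixed continuous function $Z$ is linear in $e(\nu)$, so (C.12) persists with $c'/2$. This completes parts (a) and (b).

### C.6 Permanent exclusion (Theorem 6(c))

Here $\beta>1$, so $\sigma<1$, and $\rho$ is fixed. Choose $\sigma'<\sigma$ with $b<\Gamma(\beta\sigma')$, and choose $1/2<r_1<r_2<\beta\sigma'$. Build the plain ladder for $\sigma'$ and let $\delta'=\delta_0(\beta,\sigma')$. Call level $k$ *rising* if $y_k=\bar x_k$ by definition, and *falling* otherwise.

**Attached chains.** To each ladder creator, temporarily indexed by $0$, attach creators $1,\dots,\ell$ with shares $s_j=\chi^{2j}s_0$, where $\chi>0$ is small. Their labels alternate between rising and falling. Take $\ell\in\{\ell_0,\ell_0+1\}$ so that the last creator is falling. We will choose $\ell_0$ first, then $\chi$, then $m$.

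One need joins creators $j-1$ and $j$.

- If $j$ is rising, the need has mass $\sigma's_j/\chi$ and chooses $j$ with probability $\chi$.
- If $j$ is falling, the need has mass $\omega_js_j/(1-\sigma')$ and chooses $j$ with probability $1-\sigma'$. Here $\omega_\ell=1$, and $\omega_j=1-\sigma'\chi(1-\chi)$ for $j<\ell$.

These needs supply each falling chain creator with exactly its share. Rising chain creators receive their remaining demand from loyal needs, which amounts to at least $(1-\sigma)s_j$ for small $\chi$. The ladder creator receives $O(\chi)s_0$ from the first need, and we reduce its loyal demand by that amount. The chains' total share is taken from the purely loyal creator.

Each chain pair has $P_{j-1,j}\le\sigma's_j$. For real $v$,

$$s_j(v_j-v_{j-1})^2\le(1+\chi)\big(s_jv_j^2+\chi s_{j-1}v_{j-1}^2\big).$$

The ladder pairs contribute at most $\sigma'\sum_ka_kv_k^2$ to $\langle Lv,v\rangle$ in (A.2). Hence $\sigma_*\le\sigma'(1+\chi)^2<\sigma$ for small $\chi$. By (C.1), all shares are at least $m$ for small $m$.

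**Response of a chain.** Every non-loyal need joins a rising creator to a falling one. Consider the set where $f_i\ge1$ for all rising creators and $f_i\le1$ for all falling ones. There, every need gives its rising creator at least the baseline demand. So this set is invariant under $\mathcal T$, and the chains only add a nonnegative term to $F$ in (C.2).

Start as in Appendix C.3, with the chains at baseline. That argument needs only the ladder coordinates to lie in the box. It shows that some ladder creator eventually has $|x_i|>\delta'$. We follow the chain attached to that creator.

Put $u_j=|\log f_j|$ and $w=u_j+u_{j-1}$. By (B.1),

$$\frac{e_j}{s_j}\ge1-\sigma'+\frac{\sigma'\exp(\beta w)}{1-\chi+\chi\exp(\beta w)}\qquad\text{if $j$ is rising},$$

$$\frac{e_j}{s_j}\le1-\omega_j+\frac{\omega_j}{1-\sigma'+\sigma'\exp(\beta w)}\qquad\text{if $j$ is falling}.$$

The logarithm of the first bound and the negative logarithm of the second both increase in $w$ and vanish at zero. As $\chi\downarrow0$, both converge in $C^1$ on compact sets to $\log(1-\sigma'+\sigma'\exp(\beta w))$. This limit has derivative at least $\beta\sigma'$ for $w\ge0$. Thus, for any prescribed $\bar w\ge1$, small $\chi$ gives $|\log(e_j/s_j)|\ge r_2\min(w,\bar w)$. It follows that

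$$u_j^{t+1}\ge-\log\Big[\rho\exp(-u_j^t)+\zeta\exp\big(-r_2\min(u_j^t+u_{j-1}^t,\bar w)\big)\Big].\tag{C.14}$$

For falling creators this follows directly from the update. For rising creators it also uses the arithmetic–harmonic mean inequality. The right side is nondecreasing in $u_j^t$ and $u_{j-1}^t$.

One step after the ladder exit, (C.14) gives

$$u_1\ge\delta_1:=-\log\big(\rho+\zeta(1+\delta')^{-1/2}\big)>0.$$

Reset time to zero at that step.

**A slowly varying lower solution.** Let $g=r_1/(1-r_1)>1$ and $\varpi=\zeta(1-r_1)$. Set $z_0^t=0$, $z_1^0=\ell^{3/4}g^{-\ell}$, and $z_j^0=0$ for $j>1$. For $1\le j\le\ell$, define

$$z_j^{t+1}=z_j^t+\zeta\Delta_j^t,\qquad\Delta_j^t=r_1(z_j^t+z_{j-1}^t)-z_j^t.$$

Let $\Sigma_j$ be a sum of $j$ independent geometric variables on $\{1,2,\dots\}$ with success probability $\varpi$. Induction gives

$$z_j^t=\frac{z_1^0}\varpi\,g^{j-1}\Pr(\Sigma_j=t+1).$$

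Chebyshev's inequality gives $\max_t\Pr(\Sigma_\ell=t)\ge c/\sqrt\ell$. The characteristic function of one geometric variable has modulus at most $\exp(-cv^2)$ for $|v|\le\pi$. Fourier inversion therefore gives

$$|\Pr(\Sigma_j=t+1)-\Pr(\Sigma_j=t)|\le\frac1{2\pi}\int_{-\pi}^{\pi}|v|\exp(-cjv^2)\,dv\le C/j.$$

Consequently,

$$\max_tz_\ell^t\ge c\ell^{1/4},\qquad\sup_{j,t}|\Delta_j^t|\le C\max_{1\le j\le\ell}\frac{\ell^{3/4}g^{j-\ell}}j\le C\ell^{-1/4}.$$

Take $\ell_0$ so large that $z_1^0\le\delta_1$ and $|\Delta_j^t|\le\min(1/2,r_2-r_1)$. Take $\bar w\ge\max(1,2\sup_{j,t}z_j^t)$ for both possible chain lengths, and then choose $\chi$.

Abbreviate $z=z_j^t$, $w=z_j^t+z_{j-1}^t$ and $\Delta=\Delta_j^t$. Since $|\Delta|\le w$,

$$z-r_2w=-\Delta-(r_2-r_1)w\le-\Delta-\Delta^2\le\log(1-\Delta).$$

Hence

$$-\log\big(\rho\exp(-z)+\zeta\exp(-r_2w)\big)\ge z-\log(1-\zeta\Delta)\ge z+\zeta\Delta.$$

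Induction with (C.14) gives $u_j^t\ge z_j^t$. So at some finite time, $f_\ell\le\exp(-c\ell^{1/4})$.

**No recovery.** Apply the perturbation (C.13), so that all weights are positive. For small $\xi$, the exposure stays below $\sigma$, and the orbit still reaches $f_\ell\le2\exp(-c\ell^{1/4})$.

Let $d=(1-\sigma)/2$. On the simplex, every $f_i$ is at most $1/m$. For small $\xi$, the formerly loyal need of creator $\ell-1$ therefore chooses that creator with probability at least $1/2$ whenever $f_{\ell-1}\ge d$. This gives $e_{\ell-1}\ge ds_{\ell-1}$. Since $f_{\ell-1}$ starts at one, $f_{\ell-1}\ge d$ along the whole orbit.

Before the perturbation, only the last need of the chain has $p_\ell>0$, and for it $p\cdot f^\beta\ge\sigma'd^\beta$. Also $s\cdot f^\beta\ge1$ by Jensen's inequality. For every need,

$$\frac{p_\ell^\xi}{p^\xi\cdot f^\beta}\le\frac{p_\ell}{p\cdot f^\beta}+\frac{s_\ell}{s\cdot f^\beta}.$$

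Taking expectations gives $e_\ell/s_\ell\le C_*f_\ell^\beta$, where $C_*=1+1/(\sigma'd^\beta)$ does not depend on $\ell$, $\chi$ or $m$. We may therefore also require, when choosing $\ell_0$, that $C_*[2\exp(-c\ell_0^{1/4})]^{\beta-1}\le1/2$. Once $f_\ell$ reaches that level, $f_\ell^{t+1}\le(1-\zeta/2)f_\ell^t$ at every later step. The creator's share tends to zero. □
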